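# A Contraction Proof of Lipschitz Stability in Mathematical Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider open sets $U\subset\mathbb R^k$ and $V\subset\mathbb R^\ell$, a nonempty closed convex set $C\subset\mathbb R^m$, and mappings $f:U\times V\to\mathbb R$ and $g=(g_i):U\times V\to\mathbb R^m$. Each parameter $\alpha\in V$ defines the program

$$\text{minimize } f(x,\alpha)\text{ locally, over the } x\in U \text{ with } g(x,\alpha)\in C. \tag{1.1}$$

Write $D$ for differentiation in $x$. The first order conditions of (1.1) are

$$Df(x,\alpha)+\sum_{i=1}^m\lambda_iDg_i(x,\alpha)=0,\qquad \lambda\in N(C,g(x,\alpha)). \tag{1.2}$$

Here $\lambda\in N(C,p)$ means that $p\in C$ and $\langle\lambda,q-p\rangle\le0$ for all $q\in C$. For $C=\{0\}^{m_1}\times\mathbb R_-^{m-m_1}$ they become the Kuhn–Tucker conditions

$$\begin{cases}Df(x,\alpha)+\sum_i\lambda_iDg_i(x,\alpha)=0,\\ g_i(x,\alpha)=0 & (i\le m_1),\\ g_i(x,\alpha)\le0,\quad \lambda_i\ge0,\quad \lambda_ig_i(x,\alpha)=0 & (i>m_1).\end{cases} \tag{1.3}$$

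The main theorem of Cornet and Laroque [1982] concerns data that are $C^2$ in $x$, with $g$, $Dg$ and $Df$ Lipschitzian. It assumes that the gradients $Dg_i$ are independent and that the Hessian of the Lagrangian is positive definite on the orthogonal complement of $Df$. It concludes that (1.2) has a locally unique solution, which is Lipschitzian in $\alpha$. This paper gives a short elementary proof, for an arbitrary closed convex $C$.

One hypothesis has to be made explicit: the Hessian of the Lagrangian must be continuous in $(x,\alpha)$ at the reference point. The 1982 report omits this from the statement, but its proof depends on it (Remark 3.2), and the statement is false without it (Example 2.4). Section 2 states the results and Section 3 proves them.

The proof rests on the fact that $N(C,p)$ is a cone. Once the multiplier is expressed as a function of $(x,\alpha)$, it can be multiplied by any positive function of $x$ without changing the solutions. An exponential weight adds a rank-one term to the Hessian and makes it positive definite on the whole space. One projection step is then a contraction, and Banach's theorem gives existence, uniqueness and the Lipschitz bound together.

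Earlier treatments need more machinery. Cornet and Laroque use Rademacher's theorem, the generalized Jacobian of the projection, and the inverse function theorem of Clarke [1976]. Robinson [1980] proves an implicit function theorem for generalized equations and then, for (1.3), separately verifies its hypothesis on the linearized problem. Benko and Rockafellar [2026] and Gfrerer and Outrata [2026] study stability in broader settings through second order variational analysis. The argument below needs no nonsmooth derivative, implicit function theorem or linearized subproblem. See also Cornet and Vial [1986] and the journal version Cornet and Laroque [1987]. I have not seen the text of these two papers, and my comments on hypotheses concern only the 1982 report.

The ingredients are classical. Sensitivity analysis by a projection contraction, under strong monotonicity, goes back to Dafermos [1988]. Maps of the form (3.4) are due to Noor [1988, 1992]. The weight is a first order version of convexifying a function by exponentiation (Avriel [1972], Avriel and Schaible [1978]). Lemma 3.1 is due to Finsler [1937] and Debreu [1952], and the penalty used for Theorem 2.2 is that of Hestenes [1969]. The contribution here is the use of the weight to bring (1.2), which need not be monotone, within reach of the contraction method. I know of no earlier proof along these lines.

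## 2. Statement of the Theorems

Fix $(\bar x,\bar\alpha,\bar\lambda)\in U\times V\times\mathbb R^m$ and put

$$H(x,\alpha)=D^2f(x,\alpha)+\sum_{i=1}^m\bar\lambda_iD^2g_i(x,\alpha),\qquad \bar H=H(\bar x,\bar\alpha).$$

**Assumption (A.1).** For each $\alpha$, the functions $f(\cdot,\alpha)$ and $g_i(\cdot,\alpha)$ are $C^2$. The mappings $g_i$, $Dg_i$ and $Df$ are locally Lipschitzian on $U\times V$.

**Assumption (A.2).** The family $\{Dg_i(\bar x,\bar\alpha)\}_{i\le m}$ is linearly independent.

**Assumption (A.3).** $\langle\bar Hh,h\rangle>0$ for every $h\ne0$ orthogonal to $Df(\bar x,\bar\alpha)$.

**Assumption (A.4).** $H$ is continuous at $(\bar x,\bar\alpha)$.

The first three assumptions are those of Cornet and Laroque. The fourth is the one their proof uses tacitly.

**Theorem 2.1.** *Let $(\bar x,\bar\lambda)$ solve (1.2) at $\bar\alpha$, and assume (A.1)–(A.4). There are open neighborhoods $U_1$ of $\bar x$, $V_1$ of $\bar\alpha$ and $W_1$ of $\bar\lambda$, and mappings $x(\cdot):V_1\to U_1$ and $\lambda(\cdot):V_1\to W_1$, such that:*

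*(i) both mappings are Lipschitzian;*

*(ii) $(x(\bar\alpha),\lambda(\bar\alpha))=(\bar x,\bar\lambda)$;*

*(iii) for each $\alpha\in V_1$, system (1.2) has exactly one solution in $U_1\times W_1$, namely $(x(\alpha),\lambda(\alpha))$.*

*One may take $W_1=\mathbb R^m$.*

For system (1.3), Robinson's weaker conditions suffice. (The report pairs $g_i\ge0$ with $\lambda_i\ge0$; the signs in (1.3) are the ones consistent with (1.2).) Let $E$ consist of the indices $i\le m_1$ and the indices $i>m_1$ with $\bar\lambda_i>0$.

**Assumption (A.2 bis).** The gradients $Dg_i(\bar x,\bar\alpha)$ with $g_i(\bar x,\bar\alpha)=0$ are linearly independent.

**Assumption (A.3 bis).** $\langle\bar Hh,h\rangle>0$ for every $h\neq0$ orthogonal to all $Dg_i(\bar x,\bar\alpha)$, $i\in E$.

**Theorem 2.2.** *Let $(\bar x,\bar\lambda)$ solve (1.3) at $\bar\alpha$, and assume (A.1), (A.2 bis), (A.3 bis) and (A.4). Then there are neighborhoods and mappings satisfying (i)–(iii) of Theorem 2.1, with (1.3) in place of (1.2).*

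**Corollary 2.3.** *Under the hypotheses of either theorem, there are open neighborhoods $U_2$ of $\bar x$ and $V_2$ of $\bar\alpha$ such that, for $\alpha\in V_2$, problem (1.1) has exactly one local minimizer in $U_2$, namely $x(\alpha)$.*

Assumption (A.4) cannot be dropped.

**Example 2.4.** Take $U=V=C=\mathbb R$, $g(x,\alpha)=x$, $f(x,0)=x^2/2$, and

$$f(x,\alpha)=\tfrac12x^2-\alpha^2\log(x^2+\alpha^2)\qquad(\alpha\ne0).$$

Each $f(\cdot,\alpha)$ is smooth. We have $Df(0,0)=0$, and elsewhere

$$Df(x,\alpha)=x\,\frac{x^2-\alpha^2}{x^2+\alpha^2}.$$

This function is homogeneous of degree one and smooth off the origin, hence Lipschitzian. Since $D^2f(0,0)=1$, assumptions (A.1)–(A.3) hold at $\bar x=\bar\alpha=\bar\lambda=0$. But for every $\alpha\neq0$, system (1.2) has the three solutions $x\in\{0,\alpha,-\alpha\}$, $\lambda=0$. So (iii) fails.

## 3. Proofs

The plan is to eliminate $\lambda$ from (1.2), rescale the remaining condition, and solve it by iteration.

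Let $\pi$ be the Euclidean projection onto $C$. Two textbook facts are used: $\pi$ is 1-Lipschitzian, and $\pi(z)$ is the unique $p\in C$ with $\langle z-p,q-p\rangle\le0$ for all $q\in C$. The second fact says that, for any $s>0$,

$$\lambda\in N(C,p)\iff p=\pi(p+s\lambda). \tag{3.1}$$

**Lemma 3.1.** *Let $M$ be a symmetric matrix with $\langle Mh,h\rangle>0$ for all $h\neq0$ in the kernel of a matrix $A$. Then $M+\rho A^TA$ is positive definite for some $\rho>0$.*

*Proof.* Otherwise there are unit vectors $h_n$ with $\langle Mh_n,h_n\rangle+n\|Ah_n\|^2\le0$. Any cluster point $h$ is a unit vector with $Ah=0$ and $\langle Mh,h\rangle\le0$, a contradiction. ∎

### Proof of Theorem 2.1

*Step 1: elimination of the multiplier.* By (A.2), an affine change of the variable $x$ makes $\bar x=0$ and makes the $Dg_i(0,\bar\alpha)$ the first $m$ coordinate vectors. Append the functions $g_i(x,\alpha)=x_i$ for $m<i\le k$, and replace $C$ by $C\times\mathbb R^{k-m}$. The new multipliers are forced to vanish, so the solutions and the assumptions are unaffected. We may therefore assume

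$$m=k,\qquad Dg(0,\bar\alpha)=I,\qquad Df(0,\bar\alpha)=-\bar\lambda,$$

where $Dg$ is the Jacobian matrix of $g$. Near $(0,\bar\alpha)$, system (1.2) now reads

$$\lambda=\Lambda(x,\alpha):=-\big(Dg(x,\alpha)^T\big)^{-1}Df(x,\alpha),\qquad \Lambda(x,\alpha)\in N(C,g(x,\alpha)). \tag{3.2}$$

There the mapping $\Lambda$ is Lipschitzian and $C^1$ in $x$, and $\Lambda(0,\bar\alpha)=\bar\lambda$. Differentiating $Df+\sum_i\Lambda_iDg_i=0$ gives

$$Dg^T\,D\Lambda=-H-\sum_i(\Lambda_i-\bar\lambda_i)D^2g_i.$$

The $D^2g_i$ are locally bounded because the $Dg_i$ are locally Lipschitzian. So (A.4) yields

$$D\Lambda(x,\alpha)\to-\bar H\quad\text{as }(x,\alpha)\to(0,\bar\alpha). \tag{3.3}$$

*Step 2: the contraction.* By (A.3) and Lemma 3.1, the matrix $S=\bar H+\rho\bar\lambda\bar\lambda^T$ is positive definite for some $\rho>0$. With $t=1/\|S\|$ we have $\|I-tS\|<1$. Define

$$Q(x,\alpha)=g(x,\alpha)+t\,e^{-\rho\langle\bar\lambda,x\rangle}\Lambda(x,\alpha),\qquad T(x,\alpha)=x-g(x,\alpha)+\pi(Q(x,\alpha)). \tag{3.4}$$

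By (3.1), the inclusion in (3.2) holds if and only if $T(x,\alpha)=x$. In particular $T(0,\bar\alpha)=0$.

As $(x,\alpha)\to(0,\bar\alpha)$, we have $I-Dg\to0$ and, by (3.3),

$$DQ=Dg+t\,e^{-\rho\langle\bar\lambda,x\rangle}\big(D\Lambda-\rho\Lambda\bar\lambda^T\big)\to I-tS.$$

Hence there are a constant $c<1$, a ball $B=\{\|x\|\le r\}$ and an open neighborhood $V_0$ of $\bar\alpha$ such that, on $B\times V_0$, the mappings $\Lambda$ and $T$ are Lipschitzian and

$$\|I-Dg\|+\|DQ\|\le c.$$

Integrate this bound along the segment $[x,x']$ and use that $\pi$ is 1-Lipschitzian. This shows that $T(\cdot,\alpha)$ is $c$-Lipschitzian on $B$. Thus, for some $L>0$ and all points of $B\times V_0$,

$$\|T(x,\alpha)-T(x',\alpha')\|\le c\|x-x'\|+L\|\alpha-\alpha'\|. \tag{3.5}$$

*Step 3: the fixed point.* Let $U_1$ be the interior of $B$, and let

$$V_1=\{\alpha\in V_0: L\|\alpha-\bar\alpha\|<(1-c)r\}.$$

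For $\alpha\in V_1$, inequality (3.5) with $(x',\alpha')=(0,\bar\alpha)$ shows that $T(\cdot,\alpha)$ maps $B$ into $U_1$. By Banach's theorem it has exactly one fixed point $x(\alpha)$ in $B$, and this point lies in $U_1$. Put $\lambda(\alpha)=\Lambda(x(\alpha),\alpha)$. Then (ii) and (iii) hold with $W_1=\mathbb R^m$.

Finally, (3.5) applied to two fixed points gives

$$\|x(\alpha)-x(\alpha')\|\le\frac{L}{1-c}\,\|\alpha-\alpha'\|.$$

Since $\Lambda$ is Lipschitzian, (i) follows. ∎

### Proof of Theorem 2.2

If $g_i(\bar x,\bar\alpha)<0$, then near $(\bar x,\bar\alpha)$ the $i$-th constraint in (1.3) says only that $\lambda_i=0$. Discard these constraints, so that (A.2) holds. (The preceding proof allows $m=0$.) Let

$$W_1=\{\lambda:\lambda_i>0\text{ for all } i\in E,\ i>m_1\}.$$

For $\lambda\in W_1$, system (1.3) coincides with system (1.2) for the set

$$C'=\{p:\ p_i=0\text{ for } i\in E,\ \ p_i\le0\text{ for } i\notin E\}.$$

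The latter system is unchanged if $f$ is replaced by $\tilde f=f+\frac\rho2\sum_{i\in E}g_i^2$, because $D\tilde f=Df$ wherever $g\in C'$. This replacement preserves (A.1) and turns $H$ into

$$\tilde H=H+\rho\sum_{i\in E}\big(Dg_iDg_i^T+g_iD^2g_i\big).$$

The matrix $\tilde H$ is continuous at $(\bar x,\bar\alpha)$, since the $g_i$ with $i\in E$ vanish there and the $D^2g_i$ are locally bounded. By (A.3 bis) and Lemma 3.1, we can choose $\rho>0$ so that $\tilde H(\bar x,\bar\alpha)$ is positive definite. Apply Theorem 2.1 to $(\tilde f,g,C')$, and shrink $V_1$ so that $\lambda(V_1)\subset W_1$. ∎

### Proof of Corollary 2.3

In the case of Theorem 2.2, first discard the inactive constraints. In both cases, normalize as in Step 1. For $(x,\alpha)$ near $(0,\bar\alpha)$, the classical inverse function theorem makes $z=g(\cdot,\alpha)$ a $C^2$ coordinate around $x$. In this coordinate, (1.1) is the minimization over $C$ of a function $F$ with

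$$\nabla F=-\Lambda,\qquad \nabla^2F=-D\Lambda\,(Dg)^{-1}.$$

Since $C$ is convex, a local minimizer satisfies $-\nabla F(z)\in N(C,z)$, which is (3.2). Its multiplier $\Lambda(x,\alpha)$ is close to $\bar\lambda$, so it lies in $W_1$. Thus $x(\alpha)$ is the only possible local minimizer near $\bar x$. It remains to show that it is one when $\alpha$ is near $\bar\alpha$.

In the case of Theorem 2.1, the Hessian of $e^{\rho F}$ is a positive multiple of $\nabla^2F+\rho\nabla F\nabla F^T$. By (3.3) this matrix is close to $S$. So $e^{\rho F}$ is convex near $z=g(x(\alpha),\alpha)$. Its negative gradient at $z$ lies in $N(C,z)$, so $z$ minimizes $e^{\rho F}$, and hence $F$, locally on $C$.

In the case of Theorem 2.2, return to the notation of its proof and put

$$G=\tilde f(\cdot,\alpha)+\sum_i\lambda_i(\alpha)g_i(\cdot,\alpha).$$

At $x(\alpha)$ the gradient of $G$ vanishes and its Hessian is close to $\tilde H(\bar x,\bar\alpha)$. So $x(\alpha)$ is an unconstrained local minimizer of $G$. At feasible points near $x(\alpha)$ we have $\lambda_i(\alpha)g_i\le0$ for $i\notin E$. For $i\in E$ we have $\lambda_i(\alpha)g_i+\frac\rho2g_i^2\le0$, because either $g_i=0$, or $\lambda_i(\alpha)>0$ and $g_i$ is small and negative. Hence $G\le f(\cdot,\alpha)$ at these points, with equality at $x(\alpha)$. So $x(\alpha)$ is a local minimizer of (1.1). ∎

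Two remarks on (A.4) conclude the paper. Neither is used above.

**Remark 3.2 (the original proof requires (A.4)).** Cornet and Laroque write (1.2) as a Lipschitzian equation whose first component is $Df+Dg^T\lambda$. They assert that every matrix in its generalized partial Jacobian at the reference point has upper left block $\bar H$. This assertion implies (A.4).

Indeed, let $\varepsilon>0$. By the assertion and Rademacher's theorem, $D^2f+\sum_i\lambda_iD^2g_i$ is within $\varepsilon$ of $\bar H$ almost everywhere near $(\bar x,\bar\lambda,\bar\alpha)$. By Fubini's theorem, $x\mapsto Df+Dg^T\lambda-\bar Hx$ is then $\varepsilon$-Lipschitzian on a fixed ball around $\bar x$, for almost all $(\lambda,\alpha)$ near $(\bar\lambda,\bar\alpha)$. By continuity this holds for all such $(\lambda,\alpha)$. Taking $\lambda=\bar\lambda$ gives $\|H-\bar H\|\le\varepsilon$ near $(\bar x,\bar\alpha)$. Theorem 2.1 therefore covers every case in which the original argument is valid.

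**Remark 3.3 (what survives without (A.4)).** Under (A.1)–(A.3) alone, $H(\cdot,\bar\alpha)$ is still continuous, so Step 2 still makes $T(\cdot,\bar\alpha)$ a contraction on a ball $B$. Hence

$$\|T(x,\alpha)\|\le c\|x\|+L\|\alpha-\bar\alpha\|.$$

By Brouwer's theorem, (1.2) has a solution with $x\in B$ for every $\alpha$ near $\bar\alpha$. The same inequality and (3.2) show that all such solutions satisfy $\|x-\bar x\|+\|\lambda-\bar\lambda\|\le K\|\alpha-\bar\alpha\|$ for a constant $K$. By Example 2.4, they need not be unique.
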